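# Information Blending with a Limited Number of Rounds

Claude

*Autonomous unpublished manuscript*

A decision maker has a Gaussian belief about the $n$ objective coefficients of a linear optimization problem, and may observe noisy linear combinations of them before choosing a solution. We determine how much is lost when these measurements are taken in $R$ parallel rounds instead of one at a time. For $R\le n^{1-\epsilon}$, the worst-case ratio of the two optimal values is of order $(n/(R\log n))^{1/4}$. The upper bound holds for every feasible set, prior covariance, noise level and budget. The lower bound shows that a constant-factor guarantee requires $\Omega(n/\log n)$ rounds. We also give explicit linear programs in standard form for which the ratio exceeds every power of $\log n$, although it is at most logarithmic for centrally symmetric programs.

*Keywords:* optimal learning; value of information; adaptivity gap; batched experiments; linear programming

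*MSC subject classification:* Primary: 62L05; secondary: 90C15, 90C05

## 1. Introduction.

Suppose that a decision is to be made by solving

$$\text{maximize } c^\top x\qquad\text{subject to } x\in\mathscr X, \tag{1}$$

where $\mathscr X\subset\mathbb R^n$ is nonempty, compact and convex, and $n\ge2$. The vector $c$ is unknown, with prior $\mathcal N(\bar c_0,\Sigma_0)$ and $\Sigma_0\succ0$. In the information blending model of Defourny et al. [3], one may first take $K$ measurements

$$y=u^\top c+w,\qquad \|u\|_2\le1, \tag{2}$$

where $u$ is chosen by the decision maker and the noises $w\sim\mathcal N(0,\sigma_w^2)$ are independent, with $\sigma_w>0$. The final posterior $\mathcal N(\bar c,\Sigma)$ is valued at

$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathscr X}\big\{\bar c^\top x-\alpha\sqrt{x^\top\Sigma x}\big\}, \tag{3}$$

where $\alpha\ge0$ measures risk aversion.

Maximizing the expectation of (3) is a dynamic program over beliefs. Defourny et al. propose two substitutes for it. One measures leading eigenvectors of the posterior covariance. That matrix does not depend on the observed values, so this policy could take all its measurements at once. The other maximizes a one-step improvement and must wait for each outcome. Both are shown to be consistent, but neither is compared with the optimal policy at a general finite budget. This leaves open how much the ability to react to observations is worth.

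An *$R$-round policy* takes at most $K$ measurements in at most $R$ batches. The size and content of a batch may depend on earlier batches and on private randomness. Let $V_R^\alpha$ be the supremum of $\mathbb E\,v_\alpha$ over these policies, and write $V_R=V_R^0$. We write $R=\infty$ when the rounds are unrestricted, so $V_\infty^\alpha$ is the value of problem (7) in [3].

A ratio of values is meaningful only under a sign condition. We assume throughout that prior expected rewards are nonnegative:

$$\bar c_0^\top x\ge0\quad\text{for all }x\in\mathscr X. \tag{4}$$

Let $\operatorname{Gap}(n,R)$ be the supremum of $V_\infty/V_R$ over all such instances $(\mathscr X,\bar c_0,\Sigma_0,\sigma_w,K)$ with $V_R>0$. Our main result is that, for every fixed $\epsilon>0$,

$$\operatorname{Gap}(n,R)=\Theta\left(\Big(\frac{n}{R\log n}\Big)^{1/4}\right)\qquad\text{uniformly for }1\le R\le n^{1-\epsilon}. \tag{5}$$

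There are four contributions. (1) We compress an arbitrary sequential policy into $R$ rounds with the loss in (5) (Theorem 1). (2) We prove the matching lower bound (Theorem 2). Its construction also shows that $O(R\log n)$ sequential measurements can be worth more than $\Omega(n)$ measurements in $R$ rounds. (3) We extend both bounds to risk-averse decisions (Corollary 1). (4) For programs with few constraints, we show that the ratio is at most logarithmic under central symmetry (Proposition 2), but can be $\exp(\Omega(\sqrt{\log n}))$ in standard form (Theorem 3).

After a review of earlier work in §2, we restate the problem in terms of martingales in §3. The two halves of (5) are proved in §§4 and 5. Programs with few constraints are treated in §6, and §7 lists what remains open.

## 2. Context and related work.

### 2.1. Motivating applications.

Laboratory assays and simulation runs can often be performed in parallel, so the duration of a study is governed by its number of rounds. In drug discovery (Negoescu et al. [15]), for instance, a regression model with $n$ coefficients describes a very large set of compounds, and $\mathscr X$ is the convex hull of their feature vectors. When blends can be measured, (5) gives the worst-case price of shortening such a study.

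### 2.2. Literature review.

Sequential learning of a linear program was studied by Ryzhov and Powell [19] and extended to blends in [3]. Wang and Powell [22] compare a myopic policy with the optimal one, assuming that the value of information is submodular. We make no such assumption, and we know of no earlier bound on $\operatorname{Gap}(n,R)$.

In estimation, adaptivity often has little value. It does not help in linear problems with a Gaussian prior and quadratic loss (Wasilkowski and Woźniakowski [23]), and it gains at most a logarithm in minimax sparse estimation (Arias-Castro et al. [2]). See Krieg et al. [10] for recovery over convex classes. Closest to our setting, Maiti et al. [13] study the power of adaptivity for identifying a good arm in a linear bandit. They measure feasible decisions and count worst-case samples, whereas we compare Bayesian values at a common budget.

Our criterion is the adaptivity gap of stochastic probing, where individual coordinates are observed. There the gap is polylogarithmic even for monotone norm objectives (Li et al. [12]; see also Gupta et al. [8]). Few rounds also suffice in best-arm identification (Agarwal et al. [1]), minimax linear bandits (Ruan et al. [18]) and adaptive submodular maximization (Esfandiari et al. [5]). By (5), information blending differs on both counts.

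Several of our tools are borrowed. Tree examples appear in [8] and in the theory of martingale decoupling (Garling [6]), which also underlies Proposition 2. Selecting one of several simulated samples is an idea from channel simulation (Harsha et al. [9]). Our lower bound is a geometric form of pointer chasing (Nisan and Wigderson [16]). It uses the partition of Göös et al. [7], which Mao et al. [14] have applied to pointer chasing. Section 6.2 combines a Sherali–Adams relaxation [20] with the tree hash of Wegman and Carter [24], and its analysis is modeled on list decoding in low-degree tests (Raz and Safra [17]).

## 3. Structural properties of measurement policies.

We write $\lesssim$ for inequality up to an absolute constant. Let $c=\bar c_0+\Sigma_0^{1/2}g$, fix $x_0\in\mathscr X$, and define

$$h(v)=\max_{x\in\mathscr X}v^\top\Sigma_0^{1/2}(x-x_0),\qquad W=\frac{\sigma_w^2}{K}\,\Sigma_0^{-1}.$$

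The function $h$ is nonnegative, positively homogeneous and subadditive. Let $U_R$ be the supremum of $\mathbb E\,h(Y)$ over $R$-round policies, where $Y$ is the final posterior mean of $g$.

Since $\mathbb EY=0$, we have $U_R=V_R$ when $\bar c_0=0$. In general, put $\theta_0=\max_{x\in\mathscr X}\bar c_0^\top x$. Then (4) and Jensen's inequality give

$$\max\{\theta_0,U_R\}\le V_R\le\theta_0+U_R. \tag{6}$$

Hence $U_\infty\le\gamma U_R$ implies $V_\infty\le(1+\gamma)V_R$.

An *$R$-round martingale* is a sum $Y=\sum_{r=1}^RB_r\xi_r$ of the following kind. The $\xi_r$ are independent standard Gaussian vectors, independent of a random seed $\omega$. The matrix $B_r$ is measurable with respect to $\mathcal F_{r-1}=\sigma(\omega,\xi_1,\dots,\xi_{r-1})$. The *length* of $Y$ is the total number of nonzero columns, and its *bracket* is $Q=\sum_rB_rB_r^\top$. Bounds on these quantities are understood almost surely.

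**Lemma 1.** *(i) Under an $R$-round policy, the posterior mean of $g$ is an $R$-round martingale of length at most $K$, with $Q\preceq I$ and $\operatorname{tr}(WQ)\le1$. In particular, $\operatorname{tr}Q\le K$.*

*(ii) If an $R$-round martingale has length at most $\lceil K/2\rceil$, $Q\preceq\lambda I$ and $\operatorname{tr}(WQ)\le\lambda$, then $\mathbb E\,h(Y)\le2\sqrt\lambda\,U_R$.*

*Proof.* With $a=\Sigma_0^{1/2}u/\sigma_w$, a measurement amounts to observing $a^\top g$ with standard normal noise, subject to $Ka^\top Wa\le1$. If the current covariance of $g$ is $\Gamma$, the mean moves by $\xi v$ and the covariance becomes $\Gamma-vv^\top$. Here $\xi$ is the standardized innovation and

$$v=\Gamma a\big/\sqrt{1+a^\top\Gamma a}. \tag{7}$$

Thus all vectors $v$ of a round are known when the round begins. We pad each round to $K$ columns with zeros. The bracket is $Q=I-(I+\sum aa^\top)^{-1}$, which is dominated by both $I$ and $\sum aa^\top$. This proves (i).

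For (ii), rescale so that $\lambda=1/4$. We build a policy whose posterior mean has the law of $Y$. Take the nonzero columns $v$ in order, and let $\Gamma$ be $I$ minus the outer products of the earlier columns. Since $\Gamma-vv^\top\succ0$, we have $v^\top\Gamma^{-1}v<1$, and

$$a=\Gamma^{-1}v\big/\sqrt{1-v^\top\Gamma^{-1}v}$$

solves (7). Measuring $a$ is equivalent to measuring the admissible vector $a/\sqrt N$ a total of $N=\lceil Ka^\top Wa\rceil$ times. The resulting innovations serve as the coordinates of $\xi_r$, and any unused coordinates are simulated.

Finally, $\sum aa^\top=(I-Q)^{-1}-I\preceq\frac43Q$. The number of measurements is therefore at most $\lceil K/2\rceil+K/3<K+1$. □

Applying (ii) to a single column, and using $\mathbb E\,h(\xi v)\ge h(v)/\sqrt{2\pi}$, we obtain

$$h(v)\lesssim U_1\sqrt{v^\top(I+W)v}\qquad\text{for all }v. \tag{8}$$

We also need two standard concentration bounds. Their short derivations are in Appendix A.

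**Lemma 2.** *If a martingale of the above form has $Q\preceq I$ and $\operatorname{tr}Q\le t$, then $\mathbb E\exp(\|Y\|^2/4)\le e^{t/2}$.*

**Lemma 3.** *Let $(X_k)$ be a finite adapted sequence of symmetric $n\times n$ matrices with $0\preceq X_k\preceq I$, and let $\bar X_k$ be the mean of $X_k$ given the past. For each real $\theta$, with probability at least $1-n^{-3}$,*

$$\theta\sum_kX_k\preceq(e^\theta-1)\sum_k\bar X_k+4(\log n)I .$$

## 4. Compression of a sequential policy.

Write $G=(n/(R\log n))^{1/4}$.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that $V_\infty\le C_\epsilon G\,V_R$ in every instance, whenever $1\le R\le n^{1-\epsilon}$.*

The proof occupies this section. Fix a sequential policy, with posterior mean $Y=\sum_{k\le K}\xi_kv_k$ and bracket $Q$. By (6), it suffices to bound $\mathbb E\,h(Y)$ by a multiple of $G\,U_R$.

By (8), $\mathbb E\,h(Y)\lesssim\sqrt n\,U_1$, so we may assume that $n$ is large in terms of $\epsilon$. Set

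$$m=\sqrt{nR\log n},\qquad L=m/R,\qquad J=\lfloor L^{1/4}\rfloor .$$

Then $G=\sqrt{n/m}=\sqrt{L/\log n}$ and $L\ge n^{\epsilon/2}$. For large $n$ we also have $1\le m\le n$, $2\le J\le G$ and $\log J\ge(\epsilon/10)\log n$.

Suppose first that $K<2RJ$. Split the increments of $Y$ into at most $2J$ consecutive groups of size at most $\min\{R,\lceil K/2\rceil\}$. Each group is an $R$-round martingale whose seed includes the earlier innovations. Lemma 1(ii) and subadditivity give $\mathbb E\,h(Y)\le4JU_R\le4GU_R$.

From now on, $K\ge2RJ$. Let $M=W+I/K$, so that $\operatorname{tr}(MQ)\le2$. We call $v^\top Mv$ the *cost* of $v$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $1/m$, and put $Y'=(I-\Pi)Y$. Then $h(Y)\le h(\Pi Y)+h(Y')$, and we bound the two terms separately.

### 4.1. Directions of low cost.

Suppose that $\Pi$ has rank $p\ge1$. This forces $K\ge m$. Let $P$ be the projection onto a uniformly random subspace of the range of $\Pi$, of dimension $j=\min\{p,\lceil m/2\rceil\}$. Then $j\le\lceil K/2\rceil$ and $\operatorname{tr}(WP)\le j/m\le1$. Lemma 1(ii) gives $\mathbb E\,h(Pg)\le2U_1$.

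Both $Pg$ and $\Pi g$ are rotation invariant in the range of $\Pi$. Moreover, $\mathbb E\|Pg\|\ge\sqrt{j/2}$ and $\mathbb E\|\Pi g\|\le\sqrt p$. By Jensen's inequality and homogeneity,

$$\mathbb E\,h(\Pi Y)\le\mathbb E\,h(\Pi g)\le\sqrt{2p/j}\;\mathbb E\,h(Pg)\le4GU_1. \tag{9}$$

### 4.2. Directions of high cost.

We simulate the sequential policy in $R$ stages. At each stage we generate $J$ possible continuations and use one round of real measurements to choose among them.

*Step 1: Stages.* The columns $v$ of $Y'$ have total cost at most 2 and bracket at most $I$, and they satisfy $\|v\|^2\le m\,v^\top Mv$. Write each innovation as a normalized sum of $R$ independent standard normals. This leaves the law of $Y'$ unchanged and makes every column cost at most $2/R$.

Cut the columns into consecutive stages, closing a stage when its cost reaches $2/R$ or the sequence ends. Each stage costs at most $4/R$, and no nonzero column remains after $R$ stages. Thus $Y'=\sum_{r\le R}\Delta_r$, where $\Delta_r$ is the sum over stage $r$. Let $Q_r$ be the bracket of that stage.

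Membership in a stage is predictable. Given the history of the earlier stages, $\Delta_r$ therefore has mean zero and covariance $\bar Q_r$, the conditional mean of $Q_r$. Also $\operatorname{tr}Q_r\le4L$. Lemma 2, applied to $\Delta_r$ and to $(RM/4)^{1/2}\Delta_r$, gives the conditional bounds

$$\mathbb P\{\|\Delta_r\|^2>12L\}\le e^{-L},\qquad\mathbb P\{\Delta_r^\top M\Delta_r>4J/R\}\le e^{1/2-J/4}. \tag{10}$$

*Step 2: Selection.* Suppose that a history of $r-1$ stages has been accepted. Simulate $J$ independent continuations of it through stage $r$, with sums $\Delta_r^1,\dots,\Delta_r^J$. Draw a fresh $Z_r\sim\mathcal N(0,I_J)$ and accept the continuation $i$ for which $Z_{ri}$ is largest. Then

$$\hat Y=\sum_{r=1}^R\sum_{i=1}^JZ_{ri}\Delta_r^i$$

is an $R$-round martingale with Gaussian vectors $Z_r$. Its length is at most $RJ\le K/2$.

Conditionally on all the $Z_r$, the accepted history has the law of the original history. It is therefore independent of the $Z_r$, and we denote its sum again by $Y'$. Given the $Z_r$ and the accepted history, each rejected sum has mean zero. Hence

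$$\mathbb E[\hat Y\mid\text{accepted history}]=\big(\mathbb E\max_iZ_{1i}\big)\,Y'.$$

By Jensen's inequality,

$$\sqrt{\log J}\;\mathbb E\,h(Y')\lesssim\mathbb E\,h(\hat Y). \tag{11}$$

*Step 3: The bracket.* The bracket of $\hat Y$ is $\hat Q=\sum_{r,i}\Delta_r^i\Delta_r^{i\top}$. Apply Lemma 3 with $\theta=-1$ to the accepted matrices $Q_r$. Since $\sum_rQ_r\preceq I$, we get $\sum_r\bar Q_r\preceq8(\log n)I$.

Apply it again with $\theta=\log J$ to the matrices

$$X_{ri}=\frac{\Delta_r^i\Delta_r^{i\top}}{12L}\,1\{\|\Delta_r^i\|^2\le12L\},$$

in the order in which they are generated. Their conditional means are at most $\bar Q_r/(12L)$. When both applications succeed,

$$(\log J)\sum_{r,i}X_{ri}\preceq\Big(\frac{8J^2}{12L}+4\Big)(\log n)I\preceq5(\log n)I .$$

Put $\lambda=60L\log n/\log J$. Together with (10), this shows that

$$\hat Q\preceq\lambda I\quad\text{and}\quad\operatorname{tr}(W\hat Q)\le4J^2\le\lambda,$$

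except with probability at most $2n^{-3}+RJ(e^{-L}+e^{1/2-J/4})\le3n^{-3}$.

*Step 4: Stopping.* Obtain $\tilde Y$ by stopping $\hat Y$ before the first round that would violate $\hat Q\preceq\lambda I$ or $\operatorname{tr}(W\hat Q)\le\lambda$. This rule is predictable, so Lemma 1(ii) gives $\mathbb E\,h(\tilde Y)\le2\sqrt\lambda\,U_R$.

The remainder $\hat Y-\tilde Y$ is nonzero with probability at most $3n^{-3}$. Its second moment in the norm of $I+W$ is at most

$$\mathbb E\operatorname{tr}((I+W)\hat Q)\le J(n+2)\le3n^2.$$

By (8) and the Cauchy–Schwarz inequality, $\mathbb E\,h(\hat Y-\tilde Y)\lesssim U_1$. Now (11) yields

$$\mathbb E\,h(Y')\lesssim\frac{\sqrt{L\log n}}{\log J}\,U_R\lesssim\epsilon^{-1}G\,U_R .$$

With (9), this proves Theorem 1. □

## 5. A matching lower bound.

The instances constructed here and in §6.2 have $\bar c_0=0$, $\Sigma_0=I$ and $\sigma_w=1$.

### 5.1. Tree polytopes.

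Consider the tree of binary strings $\tau$ of length $|\tau|\le D$. Attach a unit vector $e_\tau$ to each nonroot node. We require that vectors at different depths be orthogonal and that $\|e_{\tau0}-e_{\tau1}\|\ge1$.

Let $[\tau]$ be the set of nonempty prefixes of $\tau$. A *segment* is a nonempty set of consecutive nodes of some $[\tau]$. For a set $z$ of nodes, put $x(z)=\sum_{\tau\in z}e_\tau$. A segment satisfies $\|x(z)\|^2=|z|$. Define

$$\mathscr T=\operatorname{conv}\{x([\tau]):|\tau|\le D\}.$$

This polytope contains the origin. Let $h_{\mathscr T}$ be its support function.

A sequential policy can walk down the tree. At node $\tau$ it measures the unit vector along $e_{\tau0}-e_{\tau1}$, and it moves to the child with the larger posterior mean reward. The measured directions are orthogonal, and each step gains $\|e_{\tau0}-e_{\tau1}\|/(2\sqrt\pi)$ in expectation. Therefore

$$D\text{ sequential measurements earn at least }D/4. \tag{12}$$

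To bound an $R$-round policy, we separate what it earns from a node before and after that node is "discovered." A *subtree* is a prefix-closed set of nodes containing the root.

**Lemma 4.** *Let $Y$ be an $R$-round martingale with $Q\preceq I$ and partial sums $Y_r$. The vectors $e_\tau$ may depend on its seed. Let $S_0\subset\dots\subset S_{R+1}$ be subtrees, where $S_0$ is the root, $S_{R+1}$ is the whole tree, and $S_r$ is $\mathcal F_{r-1}$-measurable. Put $z_r(\tau)=[\tau]\cap(S_r\setminus S_{r-1})$ and*

$$\Lambda=\max_\tau\sum_{r=1}^RY_r^\top x(z_{r+1}(\tau)).$$

*Then $\mathbb E\,h_{\mathscr T}(Y)\lesssim\sqrt{DR\log(2\,\mathbb E|S_R|)}+\mathbb E\Lambda$.*

*Proof.* For every $\tau$,

$$Y^\top x([\tau])\le\sum_{r=1}^R(Y-Y_{r-1})^\top x(z_r(\tau))+\Lambda .$$

Let $\chi_r$ be the maximum of $((Y-Y_{r-1})^\top x(z))^2/|z|$ over segments $z\subset S_r$, or zero if there are none. By Cauchy–Schwarz, the sum above is at most $(D\sum_r\chi_r)^{1/2}$.

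There are at most $|S_r|^2$ such segments, and they are known given $\mathcal F_{r-1}$. Lemma 2 in dimension one gives $\mathbb E[e^{\chi_r/4}\mid\mathcal F_{r-1}]\le e^{1/2}|S_r|^2$. By Jensen's inequality, $\mathbb E\chi_r\le2+8\log\mathbb E|S_R|$. □

### 5.2. Random embedding.

We now place this exponentially large tree in $\mathbb R^n$ at random. The difficulty is that the policy knows the embedding and can exploit its accidental correlations. However, its measurement vectors convey only polynomially many bits about the embedding. The next lemma attributes those bits to polynomially many nodes.

Let $N$ be a finite set and $\ell\ge1$. A *cell* is a pair $(\Omega,F)$, where $\Omega\subset(\{\pm1\}^\ell)^N$ is nonempty and the coordinates in $F\subset N$ are constant on $\Omega$. It is *dense* if, for every $E\subset N\setminus F$, each joint value of the coordinates in $E$ has frequency at most $2^{-(\ell-1)|E|}$ in $\Omega$. Its potential is

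$$\Psi(\Omega,F)=|F|+\ell\,|N\setminus F|-\log_2|\Omega|\ \ge\ |F| .$$

**Lemma 5** (Göös et al. [7]). *For every cell $(\Omega,F)$, the set $\Omega$ can be partitioned into dense cells $(\Omega_i,F_i)$ with $F_i\supset F$ and*

$$\sum_i\frac{|\Omega_i|}{|\Omega|}\,\Psi(\Omega_i,F_i)\le\Psi(\Omega,F)+2 .$$

The proof is recalled in Appendix A.

**Proposition 1.** *For all $D,K,R\in\{1,\dots,n\}$, there is a tree polytope of depth $D$ in $\mathbb R^n$ on which $K$ measurements in $R$ rounds have value*

$$V_R\lesssim\sqrt{DR\log n}+D\sqrt{K/n}.$$

*Proof.* Reserve $D$ disjoint blocks of $\ell=\lfloor n/D\rfloor$ coordinates. Let $N$ be the set of internal nodes, and draw $T$ uniformly from $(\{\pm1\}^\ell)^N$. Put $e_{\tau0}=-e_{\tau1}=T_\tau/\sqrt\ell$, placed in block $|\tau|+1$. We bound the average of $V_R$ over $T$.

*Step 1: Rounding.* For each of the finitely many $T$, choose a deterministic $R$-round policy that attains at least half the optimal value. By Lemma 1(i), these policies define one martingale $\sum_rB_r\xi_r$ with seed $T$, where each $B_r$ is $n\times K$.

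Round every entry to a multiple of $n^{-2}$. The total squared error is at most $RKn\cdot n^{-4}\le1$. Since $h_{\mathscr T}$ is $\sqrt D$-Lipschitz, its expectation changes by at most $\sqrt D$. After halving the rounded matrices, we again have $Q\preceq I$ and $\operatorname{tr}Q\le K$. It thus suffices to treat such a martingale $Y$ in which each $B_r$ takes at most $(3n^2)^{nK}$ values.

*Step 2: Discovered nodes.* For fixed $\xi=(\xi_1,\dots,\xi_R)$, we construct nested partitions of the set of all $T$. Start with a single cell, with $F=\emptyset$ and potential zero. In round $r$, split each cell according to the value of $B_r$, and then apply Lemma 5 to each part using a fixed rule. The resulting partition depends only on $\xi_1,\dots,\xi_{r-1}$. Let $(\Omega_r,F_r)$ be its cell containing $T$.

Splitting by $B_r$ raises the average potential by the entropy of the split. Hence

$$\mathbb E|F_R|\le R\big(nK\log_2(3n^2)+2\big).$$

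Let $S_r$ be the smallest subtree containing both children of every node of $F_r$. It is $\mathcal F_{r-1}$-measurable, and $|S_r|\le1+2D|F_r|$. Therefore $\log(3\,\mathbb E|S_R|)\lesssim\log n$. By Lemma 4, it remains to bound $\mathbb E\Lambda$.

*Step 3: Undiscovered segments.* Condition on $\xi$ and on the cell $(\Omega_r,F_r)$. Then $Y_r$ and $S_r$ are fixed, and $T$ is uniform on $\Omega_r$. Let $\mathcal Z_r$ be the set of segments outside $S_r$ whose top node has its parent in $S_r$. At most $|S_r|2^j$ of them have $j$ nodes.

Write $Y_r^{(k)}$ for block $k$ of $Y_r$. For $z\in\mathcal Z_r$, define (with $0/0=0$)

$$A_r(z)=\sum_{\tau\in z}\|Y_r^{(|\tau|)}\|^2,\qquad\zeta_r(z)=\frac{\ell\,(Y_r^\top x(z))^2}{4A_r(z)} .$$

With $Y_r$ fixed and independent uniform signs, $Y_r^\top x(z)$ would be a Rademacher sum of variance $A_r(z)/\ell$. The mean of $e^{\zeta_r(z)}$ would then be at most $\sqrt2$. The vector $x(z)$ depends on $|z|$ coordinates of $T$, none of which is in $F_r$. By density, the actual conditional mean is at most $\sqrt2\cdot2^{|z|}$.

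Let $\zeta_r$ be the maximum of $(\zeta_r(z)-|z|\log8)_+$ over $\mathcal Z_r$, or zero if that set is empty. The conditional mean of $e^{\zeta_r}$ is at most

$$1+\sqrt2\,|S_r|\sum_{j\ge1}2^j\,2^j\,8^{-j}\le3|S_r| .$$

Hence $\mathbb E\zeta_r\lesssim\log n$.

For a given $\tau$, each nonempty $z_{r+1}(\tau)$ belongs to $\mathcal Z_r$, and these segments occupy disjoint depths. Cauchy–Schwarz gives

$$\Lambda\le\frac2{\sqrt\ell}\Big(\sum_{k=1}^D\max_r\|Y_r^{(k)}\|^2\Big)^{1/2}\Big(D\log8+\sum_{r=1}^R\zeta_r\Big)^{1/2}.$$

By Doob's inequality, the first sum has mean at most $4\,\mathbb E\|Y\|^2\le4K$. Since $\ell\ge n/(2D)$ and $K\le n$,

$$\mathbb E\Lambda\lesssim\sqrt{DK/n}\,\sqrt{D+R\log n}\le D\sqrt{K/n}+\sqrt{DR\log n}.\qquad\square$$

Take $D$ to be a large multiple of $R\log n$, assuming this is at most $n$, and take $K$ to be a small multiple of $n$. Then (12) and Proposition 1 give the separation of budgets announced in §1. Equal budgets give the lower half of (5).

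**Theorem 2.** *For all $n\ge2$ and $R\ge1$, $\operatorname{Gap}(n,R)\gtrsim(n/(R\log n))^{1/4}$.*

*Proof.* The gap is at least one, so we may assume that $R\log n\le n/4$. Take $D=K=\lceil\sqrt{nR\log n}\,\rceil\le n$. Then $V_\infty\ge K/4$ by (12), while Proposition 1 gives $V_R\lesssim K/G$. □

### 5.3. Risk-averse decisions.

The same order holds for $\alpha>0$, provided that the decision maker may abstain and that the budget suffices to halve the variance of any one linear combination.

**Corollary 1.** *Fix $\alpha\ge0$ and $\epsilon>0$, and let $R\le n^{1-\epsilon}$. Over instances with $0\in\mathscr X$ and $K\Sigma_0\succeq\sigma_w^2I$, the supremum of $V_\infty^\alpha/V_R^\alpha$ is of order $G$, with constants depending only on $\alpha$ and $\epsilon$.*

*Proof.* Let $x$ attain $\rho=\max_{x\in\mathscr X}\sqrt{x^\top\Sigma_0x}$, which we may assume positive. For every $R$, we have $V_R-\alpha\rho\le V_R^\alpha\le V_R$.

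Measure $x/\|x\|$ a total of $K$ times. The posterior variance of $c^\top x$ is then at most $\rho^2/2$. Its posterior mean is Gaussian, with nonnegative mean and variance at least $\rho^2/2$. Choosing the better of $x$ and $0$ gives

$$V_1^\alpha\ge\frac{\rho}{\sqrt2}\,\mathbb E(\xi-\alpha)_+,\qquad\xi\sim\mathcal N(0,1).$$

Thus $V_R^\alpha$ and $V_R$ agree up to a factor depending only on $\alpha$. The instances of Theorem 2 satisfy both hypotheses. □

## 6. Linear programs with few constraints.

The polytopes of §5 are defined by exponentially many points. We now ask whether a short description limits the value of adaptivity.

### 6.1. The centrally symmetric case.

**Proposition 2.** *Suppose that $\mathscr X=\{x_0+x:x\in E,\ |a_i^\top x|\le1\text{ for }1\le i\le N\}$, where $E$ is a subspace. Then $V_\infty\lesssim\log(2N)\,V_1$.*

*Proof.* Let $Y=\sum_k\xi_kv_k$ come from a sequential policy, and let $x_0+x$ attain $h(Y)$. Put $d_k=\mathbb E[\xi_kx\mid\mathcal F_{k-1}]$. With fresh standard normals $\xi_k'$, define $Y^*=\sum_k\xi_k'v_k$ and $x^*=\sum_k\xi_k'd_k\in E$. Then

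$$\mathbb E\,h(Y)=\mathbb E\sum_kv_k^\top\Sigma_0^{1/2}d_k=\mathbb E\,Y^{*\top}\Sigma_0^{1/2}x^*\le\mathbb E\big[h(Y^*)\max_i|a_i^\top x^*|\big].$$

Given $\mathcal F_K$, the vector $Y^*$ is distributed as the posterior mean of a one-round policy that uses the realized measurement vectors. The first two moments of a seminorm of a Gaussian vector are equivalent (Ledoux and Talagrand [11, Corollary 3.2]). Hence $\mathbb E\,h(Y^*)^2\lesssim U_1^2$.

Fix $i$. The martingale $\mathbb E[a_i^\top x\mid\mathcal F_k]$ is bounded by one, and $b_k=(a_i^\top d_k)^2$ is at most the conditional variance of its $k$th increment. So $\mathbb E[\sum_{l\ge k}b_l\mid\mathcal F_{k-1}]\le1$. Expanding the power and conditioning on the largest index first gives $\mathbb E(\sum_kb_k)^p\le p!$. Therefore $\mathbb E(a_i^\top x^*)^{2p}\le(2p)!$.

Taking $p=\lceil\log2N\rceil$ gives $\mathbb E\max_i(a_i^\top x^*)^2\lesssim\log^2(2N)$. Cauchy–Schwarz completes the proof. □

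### 6.2. General case: Standard form.

For the programs considered in [3], no polylogarithmic bound holds. We show this by approximating a tree polytope with a small linear program.

Let $K=2^d$ with $d\ge1$, and let $\mathbb F$ be the field with $q=K^{10}$ elements. Fix $k\le K$ and $t\in\mathbb F^d$. For $s\in\{0,1\}^K$, feed $s_1,\dots,s_k,0,\dots,0$ into a complete binary formula of height $d$. A gate at height $i$ maps its inputs $(a,a')$ to $a+t_ia'$. Call the output $H_{k,t}(s)$. It depends only on the first $k$ bits of $s$.

A *symbol* is a function of $s$ computed by an input or a gate of one of these formulas. There are at most $2K^2q^d$ symbols.

A *local law* $\mu$ assigns a probability distribution to each set of at most four symbols. Each distribution is supported on joint values that occur for some $s$, and marginals agree on common symbols. Thus any event involving at most four symbols has a well-defined probability. The same holds for the product $\mu^2$ of two copies of $\mu$, in which we mark the second copy by primes.

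The variables of our program are

$$x_{k,t,a}=q^{-d/2}\mu(H_{k,t}=a),$$

together with the probabilities that define $\mu$, each divided by their total number. These auxiliary variables have joint norm at most one. The feasible set $\mathscr X$ is bounded, has the form $\{x:Ax=b,\ x\ge0\}$, and has $K^{O(\log K)}$ variables. Write $x_k$ for the block $(x_{k,t,a})_{t,a}$.

For a string $\tau$ of length $k$, let $e_\tau$ be the unit vector in block $k$ with entries $q^{-d/2}1\{H_{k,t}(\tau)=a\}$. For distinct $\tau,\tau'$ of length $k$, the difference $H_{k,t}(\tau)-H_{k,t}(\tau')$ is a nonzero multilinear polynomial in $t$. Hence

$$0\le e_\tau^\top e_{\tau'}\le d/q. \tag{13}$$

Let $\mathscr T$ be the associated tree polytope of depth $K$. Below, $\operatorname{avg}_t$ is the average over $t\in\mathbb F^d$.

**Lemma 6.** *Let $\mu$ be a local law, $f$ a symbol, $a\in\mathbb F$, $t\in\mathbb F^d$ and $\tau\in\{0,1\}^k$. Then*

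$$\mu\big(f=a,\ H_{k,t}\ne H_{k,t}(\tau)\big)\le\sum_{j\le k}\mu(f=a,\ s_j\ne\tau_j), \tag{14}$$

$$\mu^2(f=f',\ H_{k,t}\ne H_{k,t}')\le\sum_{j\le k}\mu^2(f=f',\ s_j\ne s_j'), \tag{15}$$

$$\operatorname{avg}_t\,\mu^2(H_{k,t}=H_{k,t}',\ s_j\ne s_j')\le d/q\qquad(j\le k). \tag{16}$$

*Proof.* If two evaluations of a gate differ, they differ in one of its two inputs. Together with $f$, this statement involves at most four symbols, so the union bound is valid at each gate. Induction up the formula gives (14) and (15).

For (16), let $f_i$ be the symbol at height $i$ above input $j$, so $f_0=s_j$. The joint law of $s_j$ and the two inputs of $f_i$ does not depend on $t_i$. If the two copies differ in either input, then $f_i=f_i'$ for at most one value of $t_i$. Therefore

$$\operatorname{avg}_t\,\mu^2(f_i=f_i',\ s_j\ne s_j')\le\operatorname{avg}_t\,\mu^2(f_{i-1}=f_{i-1}',\ s_j\ne s_j')+1/q .$$

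The probability is zero for $i=0$. □

**Lemma 7.** *Every point of $\mathscr X$ is within an absolute constant distance of $\mathscr T$.*

*Proof.* Let $x$ come from the local law $\mu$. Put $\delta=K^{-4}$, so that $Kd/q\le\delta^2$.

*Step 1: Decoding one block.* Fix $k$. By (16), there is a symbol $f=H_{k,t^*}$ with

$$\sum_{j\le k}\mu^2(f=f',\ s_j\ne s_j')\le\delta^2 .$$

Call $a$ *heavy* if $\mu(f=a)\ge\delta$, and *light* otherwise. For heavy $a$, let $\tau(a)_j$ be a most likely value of $s_j$ given $f=a$. Put $\eta_a=\sum_{j\le k}\mu(f=a,\ s_j\ne\tau(a)_j)$. Since

$$\mu^2(f=f'=a,\ s_j\ne s_j')\ge\mu(f=a)\,\mu(f=a,\ s_j\ne\tau(a)_j),$$

we have $\sum_{a\text{ heavy}}\eta_a\le\delta$.

Write $x_k=\sum_ax_k^a$, where $x_k^a$ has entries $q^{-d/2}\mu(f=a,\ H_{k,t}=a')$, indexed by $(t,a')$. For heavy $a$, (14) gives $\|x_k^a-\mu(f=a)e_{\tau(a)}\|\le2\eta_a$. For the light values,

$$\begin{aligned}\Big\|\sum_{a\text{ light}}x_k^a\Big\|^2&=\operatorname{avg}_t\,\mu^2(H_{k,t}=H_{k,t}',\ f\text{ and }f'\text{ light})\\&\le\operatorname{avg}_t\,\mu^2(H_{k,t}=H_{k,t}',\ f\ne f')+\sum_{a\text{ light}}\mu(f=a)^2\ \le\ \delta^2+\delta .\end{aligned}$$

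The last step uses (15), with the roles of the two symbols exchanged, and then (16).

Let $p(\tau)$ be the sum of $\mu(f=a)$ over heavy $a$ with $\tau(a)=\tau$. These weights sum to at most one, and

$$\Big\|x_k-\sum_{|\tau|=k}p(\tau)e_\tau\Big\|\le4\sqrt\delta. \tag{17}$$

*Step 2: Consistency between blocks.* Let $|\tau|=k$ with $1\le k<K$. Apply (14) with the symbol $f$ chosen for block $k+1$, and sum over its heavy values that decode to a child of $\tau$. This gives

$$x_k^\top e_\tau=\operatorname{avg}_t\,\mu\big(H_{k,t}=H_{k,t}(\tau)\big)\ge p(\tau0)+p(\tau1)-\delta .$$

By (13) and (17), $x_k^\top e_\tau\le p(\tau)+d/q+4\sqrt\delta$. Hence $p(\tau0)+p(\tau1)\le p(\tau)+6\sqrt\delta$.

Define $\tilde p(\tau)=(p(\tau)-6\sqrt\delta\,|\tau|)_+$, with $\tilde p=1$ at the root and $\tilde p=0$ beyond depth $K$. The numbers $\tilde p(\tau)-\tilde p(\tau0)-\tilde p(\tau1)$ are nonnegative and sum to one. Using them as weights on the points $x([\tau])$ shows that $\sum_{|\tau|\ge1}\tilde p(\tau)e_\tau\in\mathscr T$.

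In each block, the differences $p-\tilde p$ lie in $[0,6K\sqrt\delta]$ and sum to at most one. By (13), replacing $p$ with $\tilde p$ moves the block by a vector of squared norm at most $6K\sqrt\delta+d/q\le7/K$. Summing over the $K$ blocks, and adding (17) and the auxiliary coordinates, proves the lemma. □

**Theorem 3.** *There is an absolute constant $\beta>0$ with the following property. For every large $n$, there are an explicit polytope $\mathscr X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ and a budget $K$ such that, with prior $\mathcal N(0,I)$ and unit noise,*

$$\frac{V_\infty}{V_R}\ge\frac{\exp(\beta\sqrt{\log n})}{\sqrt R}\qquad\text{for every }R\ge1 .$$

*Proof.* Take the largest $K=2^d$ for which the program has at most $n$ variables, and pad it with variables fixed at zero. Then $\log K\gtrsim\sqrt{\log n}$.

Each leaf $s$ defines a local law, namely the point mass at $s$. The corresponding point of $\mathscr X$ equals $x([s])$ outside the auxiliary coordinates. The walk in (12) leaves those coordinates with posterior mean zero, so $V_\infty\ge K/4$.

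Now let $Y=\sum_rB_r\xi_r$ come from an $R$-round policy. By Lemma 7 and $\mathbb E\|Y\|\le\sqrt K$, its value is at most $\mathbb E\,h_{\mathscr T}(Y)+O(\sqrt K)$.

We construct the subtrees of Lemma 4 as follows. Start with $S=S_{r-1}$. While some $\tau$ satisfies $\|B_r^\top x([\tau]\setminus S)\|>1$, add the segment $[\tau]\setminus S$ to $S$. Let $S_r$ be the result.

Suppose that $J$ segments are added over all rounds. They are disjoint, and each satisfies $x(z)^\top Qx(z)>1$. By (13), their Gram matrix has norm at most $K(1+Jd/q)$. Since $\operatorname{tr}Q\le K$,

$$J\le K^2(1+Jd/q).$$

Hence $J\le2K^2$ and $|S_R|\le1+2K^3$.

Exchanging the order of summation in the definition of $\Lambda$ gives

$$\Lambda=\max_\tau\sum_{r=1}^R\xi_r^\top B_r^\top x([\tau]\setminus S_r).$$

By construction, the $r$th term is at most the norm of the part of $\xi_r$ that multiplies nonzero columns. There are at most $K$ such columns in total, so $\mathbb E\Lambda\le\sqrt{RK}$. Lemma 4 now gives $V_R\lesssim\sqrt{KR\log K}$, and therefore $V_\infty/V_R\gtrsim\sqrt{K/(R\log K)}$. □

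## 7. Conclusion.

In the worst case, restricting information blending to $R\le n^{1-\epsilon}$ rounds costs a factor of order $(n/(R\log n))^{1/4}$. In particular, the best fixed design is always within $O((n/\log n)^{1/4})$ of the optimal sequential policy, and this order cannot be improved. The lower bound applies to every rule whose measurements depend only on the posterior covariance, including the eigenvector policy of [3].

Three questions remain. For $R$ closer to $n$, Theorems 1 and 2 and monotonicity in $R$ determine the gap only up to a factor $n^{o(1)}$. For standard-form programs with $n$ variables, we place the one-round gap between $\exp(\Omega(\sqrt{\log n}))$ and $O((n/\log n)^{1/4})$, and do not know whether it is polynomial. Finally, our results compare optimal values, and do not provide an efficient way to compute a best $R$-round policy.

## Appendix A. Proofs.

**A.1. Proof of Lemma 2.** We use the method of mixtures (de la Peña et al. [4]). For each fixed $a$, we have $\mathbb E\exp(a^\top Y-\frac12a^\top Qa)=1$. Integrating over a standard Gaussian $a$ gives

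$$\mathbb E\Big[\det(I+Q)^{-1/2}\exp\big(\tfrac12Y^\top(I+Q)^{-1}Y\big)\Big]=1 .$$

Now use $\det(I+Q)\le e^t$ and $(I+Q)^{-1}\succeq I/2$. □

**A.2. Proof of Lemma 3.** We use two results of Tropp [21, Corollary 3.3 and Lemma 5.8]. First, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ for a fixed symmetric $H$ and a random symmetric $X$. Second, $\log\mathbb Ee^{\theta X}\preceq(e^\theta-1)\mathbb EX$ when $0\preceq X\preceq I$ and $\theta$ is real. Applying them conditionally, from the last index to the first, gives

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_kX_k-(e^\theta-1)\sum_k\bar X_k\Big)\le n .$$

Markov's inequality at level $n^4$ gives the claim. □

**A.3. Proof of Lemma 5.** Let $\Omega'$ be the part of $\Omega$ not yet assigned. Choose an inclusion-maximal $E\subset N\setminus F$ for which some joint value has frequency at least $2^{-(\ell-1)|E|}$ in $\Omega'$. The empty set qualifies, so such an $E$ exists. Let $\Omega_i$ consist of the elements of $\Omega'$ with that value, put $F_i=F\cup E$, and repeat.

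By maximality, each cell is dense. The frequency bound gives

$$\Psi(\Omega_i,F_i)\le\Psi(\Omega,F)+\log_2(|\Omega|/|\Omega'|).$$

With weights $|\Omega_i|/|\Omega|$, the last term averages to at most $\int_0^1\log_2(1/t)\,dt<2$. □

## References

[1] Agarwal A, Agarwal S, Assadi S, Khanna S (2017) Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. 30th Conf. Learning Theory*.

[2] Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59(1):472–481.

[3] Defourny B, Ryzhov IO, Powell WB (2015) Optimal information blending with measurements in the $L^2$ sphere. *Math. Oper. Res.* 40(4):1060–1088.

[4] de la Peña VH, Klass MJ, Lai TL (2004) Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32(3):1902–1933.

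[5] Esfandiari H, Karbasi A, Mirrokni V (2021) Adaptivity in adaptive submodularity. *Proc. 34th Conf. Learning Theory*.

[6] Garling DJH (1990) Random martingale transform inequalities. *Probability in Banach Spaces 6* (Birkhäuser, Boston), 101–119.

[7] Göös M, Pitassi T, Watson T (2020) Query-to-communication lifting for BPP. *SIAM J. Comput.* 49(4).

[8] Gupta A, Nagarajan V, Singla S (2017) Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 1688–1702.

[9] Harsha P, Jain R, McAllester D, Radhakrishnan J (2010) The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56(1):438–449.

[10] Krieg D, Novak E, Ullrich M (2026) On the power of adaption and randomization 2: Non-symmetric convex sets. Preprint, arXiv:2610.33733.

[11] Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer, Berlin).

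[12] Li J, Liu Y, Zhang Y (2025) Adaptivity gaps for stochastic probing with subadditive functions. *Proc. 66th IEEE Sympos. Foundations of Computer Science*.

[13] Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. Preprint, arXiv:2605.15663.

[14] Mao X, Yang G, Zhang J (2025) Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. *Proc. 16th Innovations in Theoretical Computer Science Conf.*

[15] Negoescu DM, Frazier PI, Powell WB (2011) The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS J. Comput.* 23(3):346–363.

[16] Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1):211–219.

[17] Raz R, Safra S (1997) A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proc. 29th ACM Sympos. Theory of Computing*, 475–484.

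[18] Ruan Y, Yang J, Zhou Y (2021) Linear bandits with limited adaptivity and learning distributional optimal design. *Proc. 53rd ACM Sympos. Theory of Computing*, 74–87.

[19] Ryzhov IO, Powell WB (2012) Information collection for linear programs with uncertain objective coefficients. *SIAM J. Optim.* 22(4):1344–1368.

[20] Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.

[21] Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4):389–434.

[22] Wang Y, Powell WB (2018) Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.* 56(2):1105–1129.

[23] Wasilkowski GW, Woźniakowski H (1984) Can adaption help on the average? *Numer. Math.* 44(2):169–190.

[24] Wegman MN, Carter JL (1981) New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22(3):265–279.
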